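# On the convergence of derivative-free trust-region methods: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that all limit points of the derivative-free trust-region methods of Conn, Scheinberg and Toint (1996) are critical. The key observation is that $f-\sigma\|\nabla f\|^2$ never increases along the iterates, for some constant $\sigma>0$. As in the original, the objective is bounded below, its gradient and Hessian and the model Hessians are bounded, and geometry improvement takes finitely many steps. The original proof also uses, without listing it as a hypothesis, that accepted steps stay in the trust region. We need only a weaker condition on their length, and we show by an example that the theorem is false if no such condition is imposed.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x),\tag{1.1}$$

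where $f$ is smooth but only its values can be computed. Conn, Scheinberg and Toint (1996), hereafter CST, studied a class of trust-region methods for (1.1) based on polynomial interpolation. Their main result, Theorem 12, says that every limit point of the iterates is critical.

Their proof begins with the interpolation error formula of Sauer and Xu (1995). It then treats finitely and infinitely many successful iterations separately, finds a subsequence of vanishing model gradients, and transfers this property to the true gradients. It ends with a contradiction built on two interlaced subsequences.

We shorten this route in two places. First, the error formula is replaced by one finite difference of one polynomial. Second, the subsequence argument is replaced by the inequality

$$\sigma\left(\|\nabla f(x_k)\|^2-\|\nabla f(x_{k+1})\|^2\right)\le f(x_k)-f(x_{k+1}),\tag{1.2}$$

which holds at every iteration and can simply be summed. The only outside result that we use is Taylor's theorem.

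The statement of the theorem needs one qualification. The last part of the CST proof uses $\|x_{k+1}-x_k\|\le\Delta_k$, where $\Delta_k$ is the trust-region radius. Their algorithm does not guarantee this, since it moves to the best interpolation point wherever that point lies. We prove (1.2) and the theorem under their assumptions (A.1)–(A.3) and a weaker step condition, (A.4). We thus cover every run to which the original proof applies, and others besides. Theorem 6 shows that (A.4) cannot be deleted.

Section 2 reviews earlier arguments. Section 3 sets out the models and the algorithm, Section 4 contains the convergence analysis, and Section 5 concludes.

## 2 Earlier contributions

### 2.1 From one subsequence to the whole sequence

The argument with two subsequences goes back to Thomas (1975). It is also used in the more general derivative-free theory of Conn, Scheinberg and Vicente (2009a).

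The closest precedent for our proof is the alternative of Shultz, Schnabel and Byrd (1985) for exact gradients; see Nocedal and Wright (2006, Theorem 4.6). They follow the iterates until these leave a ball around $x_k$, distinguish two cases according to the radii met on the way, and bound $f(x_k)-\lim_\ell f(x_\ell)$ from below in terms of $\|\nabla f(x_k)\|$. Our final estimate (4.5) is of their type. Obtaining it from (1.2) removes the ball, the exit index and the cases. We have not seen (1.2) used in this way. The recent treatment by Rieussec and Bastin (2026), for instance, refers to the classical arguments for this step.

### 2.2 Arguments based on the radius

Short proofs are known for other algorithms, in which success forces the radius to grow. An example is that of Demirci, Sabug, Fasel and Kerrigan (2026). It uses the function $f(x_k)+\omega\Delta_k^2$, familiar from Chen, Menickelly and Scheinberg (2018), to show that $\Delta_k\to0$, and then sums a geometric series of radii. This does not apply to the CST class, where the radius need neither grow nor tend to zero.

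Chaudhry and Scheinberg (2025) bound the work needed to reach a first small gradient, also for methods with forced growth. Our Lemma 3 and Theorem 4 are a compact form of standard estimates found there and in CST. The bound on the model decrease is due to Powell (1970).

### 2.3 Interpolation errors

It is known that Taylor's theorem controls the gradient error of an interpolant with bounded Hessian. See Conn, Scheinberg and Vicente (2009b, Theorem 5.4) and Chen, Hare and Roberts (2026, Theorem 17). Those results measure geometry by the conditioning of a matrix, whereas CST use Newton polynomials. Lemma 1 begins as they do, and then reaches the CST condition directly by expanding a power of the linear error.

## 3 The class of trust-region algorithms

Norms are Euclidean. At the iterate $x_k$, the model is

$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle .$$

It agrees with $f$ on a set $Y$ that contains $x_k$ and has at most $p=(n+1)(n+2)/2$ points. We write

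$$\mathcal Q_k(\delta)=\{x:\|x-x_k\|\le\delta\},\qquad \mathcal B_k=\mathcal Q_k(\Delta_k),\qquad \chi_k=\|\nabla f(x_k)\|.$$

The following assumptions are those of CST, with a common bound $\kappa_{\rm h}>0$.

$\boxed{\textbf{A.1}}$ $f\in C^2(\mathbf R^n)$, with $\|\nabla f\|\le\kappa_{\rm h}$ and $\|\nabla^2f\|\le\kappa_{\rm h}$ everywhere.

$\boxed{\textbf{A.2}}$ $\inf f>-\infty$.

$\boxed{\textbf{A.3}}$ Every model built satisfies $\|H_k\|\le\kappa_{\rm h}$.

### 3.1 Properties of the interpolation models

Let $d\in\{1,2\}$ be the degree up to which $Y$ has a complete Newton basis. This means that $Y$ contains blocks $Y^{[\ell]}=\{y_i^{[\ell]}\}$, $0\le\ell\le d$, of sizes $1$, $n$ and (if $d=2$) $n(n+1)/2$. The associated polynomials $N_i^{[\ell]}$ have degree $\ell$, form a basis of the polynomials of degree at most $d$, and satisfy

$$N_i^{[\ell]}(y_j^{[m]})=\delta_{ij}\delta_{\ell m}\qquad(m\le\ell).\tag{3.1}$$

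In particular, $N_1^{[0]}=1$. When $d=1$, the set $Y$ may contain further points and the model may still be quadratic.

Fix $\kappa_{\rm n}\ge1$. The set $Y$ is *adequate in* $\mathcal Q_k(\delta)$ if it has such a basis, lies in $\mathcal Q_k(\delta)$, and satisfies, for all $i$ and $j$,

$$|N_i^{[\ell]}(y_j^{[\ell+1]})|\le\kappa_{\rm n}\quad(\ell<d),\qquad |N_i^{[d]}(x)|\le\kappa_{\rm n}\quad(x\in\mathcal Q_k(\delta)).\tag{3.2}$$

Adequate sets exist in every ball: take $x_k$ and the $n$ points at distance $\delta$ from it along the positive coordinate directions.¹

**Lemma 1** *Under (A.1) and (A.3), there is a constant $\kappa_{\rm eg}$, independent of $k$ and $\delta$, such that*

$$\|\nabla f(x_k)-g_k\|\le\kappa_{\rm eg}\delta$$

*whenever $Y$ is adequate in $\mathcal Q_k(\delta)$.*

**Proof.** Let $e=\nabla f(x_k)-g_k$, which we may suppose nonzero. By Taylor's theorem,

$$|f(x_k+s)-m_k(x_k+s)-\langle e,s\rangle|\le\kappa_{\rm h}\|s\|^2 .\tag{3.3}$$

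Since $f=m_k$ on $Y$, the polynomial $q(x)=\langle e,x-x_k\rangle^d$ satisfies $|q|\le M=(\kappa_{\rm h}\delta^2)^d$ on $Y$.

Expand $q=\sum c_i^{[\ell]}N_i^{[\ell]}$ and evaluate on each block in turn. By (3.1) and (3.2),

$$|c_1^{[0]}|\le M,\qquad |c_i^{[1]}|\le2M,\qquad\text{and, if } d=2,\quad |c_i^{[2]}|\le2(1+n\kappa_{\rm n})M .$$

The last block has at most $n^2$ points. Hence $T=\sum_ic_i^{[d]}N_i^{[d]}$ satisfies $|T|\le KM$ on $\mathcal Q_k(\delta)$, where $K=2n^2\kappa_{\rm n}(1+n\kappa_{\rm n})$.

Because $q-T$ has degree less than $d$, the $d$-th differences of $q$ and $T$ agree. With $h=\delta e/\|e\|$, this reads

$$\begin{aligned}\delta\|e\|&=T(x_k+h)-T(x_k)&&\text{if } d=1,\\ 2(\delta\|e\|)^2&=T(x_k+h)-2T(x_k)+T(x_k-h)&&\text{if } d=2.\end{aligned}$$

In both cases $(\delta\|e\|)^d\le2K(\kappa_{\rm h}\delta^2)^d$, so we may take $\kappa_{\rm eg}=2K\kappa_{\rm h}$. □

> ¹ That $d$ refers to a complete block is implicit in CST, who apply the Sauer–Xu bound with $d=1$ or $d=2$. Imposing (3.2) with an incomplete quadratic block would give no error bound. Indeed, use coordinates $(u,v,w)$, the unit ball, and $Y=\{0,(1,0,0),(0,1,0),(0,\frac12,\varepsilon),(-1,0,0)\}$, with the single quadratic Newton polynomial $(u^2-u)/2$. Then (3.2) holds for all small $\varepsilon>0$, yet $v-w/(4\varepsilon)$ interpolates $v^2$ on $Y$.

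### 3.2 The algorithmic framework

The parameters satisfy $0<\eta_0\le\eta_1<1$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $\epsilon_g>0$ and $\mu\ge1$.

**The CST algorithm**

**Step 0: Start.** Pick $\Delta_0>0$ and a set $Y$ of two or more points. Let $x_0$ be a point of $Y$ with least value of $f$, and let $k=0$.

**Step 1: Model.** Optionally discard points of $Y$ other than $x_k$, and interpolate on the rest. If $\|g_k\|\le\epsilon_g$ and $Y$ is not adequate in $\mathcal Q_k(\mu\|g_k\|)$, *improve* $Y$, recomputing the model, until it is adequate in some $\mathcal Q_k(\delta_k)$ with $0<\delta_k\le\mu\|g_k\|$. Denote by $Y_k$ the set at the end of this step.

**Step 2: Trial point.** Let $x_k+s_k$ minimize $m_k$ over $\mathcal B_k$, and put

$$P_k=m_k(x_k)-m_k(x_k+s_k),\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{P_k}.$$

**Step 3: Interpolation set.** If $\rho_k\ge\eta_1$, add $x_k+s_k$ to $Y$, removing an old point if $Y$ is full. If $\rho_k<\eta_1$ and $Y_k$ is not adequate in $\mathcal B_k$, *improve* $Y$ in $\mathcal B_k$.

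**Step 4: Radius.** If $\rho_k\ge\eta_1$, choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$. If $\rho_k<\eta_1$ and $Y_k$ is adequate in $\mathcal B_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$. In the remaining case keep $\Delta_{k+1}=\Delta_k$.

**Step 5: Iterate.** Let $\hat x_k$ minimize $f$ over $Y\setminus\{x_k\}$. If $f(x_k)-f(\hat x_k)\ge\eta_0P_k$, call the iteration *successful* and put $x_{k+1}=\hat x_k$. Otherwise put $x_{k+1}=x_k$. Repeat from Step 1 with $k+1$ in place of $k$.

Four comments complete the description.

1. CST leave the *improvement* procedure open. They require only that it keep $x_k$ in $Y$ and achieve adequacy in a given ball after finitely many calls. The calls in Step 3 are spread over successive iterations. For them the requirement, as CST use it, means that *there is no infinite run of consecutive unsuccessful iterations with $Y_k$ inadequate in $\mathcal B_k$*. This is part of the specification of the method.

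2. The loop in Step 1 makes $Y$ adequate in a succession of balls whose radii $\delta$ tend to zero. It exits as soon as the recomputed model satisfies $\delta\le\mu\|g_k\|$.

3. The test in Step 4 concerns the set from which $m_k$ was built, as it does in the CST analysis.

4. The point $\hat x_k$ need not lie in $\mathcal B_k$. The proof of Theorem 12 of CST takes for granted that it does, when it bounds $\sum\|x_j-x_{j+1}\|$ by $\sum\Delta_j$. We ask for less.

$\boxed{\textbf{A.4}}$ There is a constant $\kappa_{\rm s}>0$ such that every successful iteration $k$ satisfies $\|x_{k+1}-x_k\|\le\kappa_{\rm s}\Delta_j$ for some $j\le k$ with $x_j=x_k$.

The bound used by CST is the case $j=k$, $\kappa_{\rm s}=1$. Assumption (A.4) also holds whenever each point added to $Y$ at an iteration $j$ lies within $\kappa_{\rm s}\Delta_j$ of $x_j$. Indeed, $x_k$ was the best point of $Y$ when it became the iterate, so the strictly better point $x_{k+1}$ has been added since then. Points left over from a larger trust region are therefore allowed.

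We now record what Step 1 achieves.

**Lemma 2** *Assume (A.1) and (A.3). If Step 1 of iteration $k$ does not terminate, then $\chi_k=0$. If it terminates, then $g_k\ne0$ and*

$$\chi_k\le\kappa_{\rm c}\|g_k\|,\qquad\text{where }\ \kappa_{\rm c}=\max[\kappa_{\rm h}/\epsilon_g,\ 1+\mu\kappa_{\rm eg}].$$

**Proof.** By Lemma 1, adequacy in $\mathcal Q_k(\delta)$ gives $\chi_k\le\|g_k\|+\kappa_{\rm eg}\delta$. In an endless loop, this holds with $\|g_k\|<\delta/\mu$ for arbitrarily small $\delta$, so $\chi_k=0$. On termination, either it holds with $0<\delta\le\mu\|g_k\|$, or $\|g_k\|>\epsilon_g\ge\epsilon_g\chi_k/\kappa_{\rm h}$. □

## 4 The convergence analysis

If some Step 1 does not terminate, the last iterate is critical and there is nothing to prove. We therefore suppose from now on that the run is infinite. Since $g_k\neq0$, we have $P_k>0$. Thus $f$ decreases strictly whenever the iterate moves, and by (A.2) the values $f(x_k)$ have a finite limit $f_\infty$.

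The analysis uses a single quantity, the radius capped by the true gradient:

$$r_k=\min[\Delta_k,\beta\chi_k],\qquad\text{where }\ \beta=\frac{\theta}{\kappa_{\rm c}},\quad \theta=\frac{\gamma_0^2(1-\eta_1)}{2(\kappa_{\rm eg}+\kappa_{\rm h})}.$$

**Lemma 3** *Assume (A.1) and (A.3), and let $\alpha=\eta_0/(2\kappa_{\rm c})$. Then*

$$\Delta_{k+1}\ge r_k\quad\text{for every }k,\tag{4.1}$$

$$f(x_k)-f(x_{k+1})\ge\alpha\chi_kr_k\quad\text{for every successful }k.\tag{4.2}$$

**Proof.** Lemma 2 gives $r_k\le\theta\|g_k\|\le\|g_k\|/\kappa_{\rm h}$. The step of length $r_k$ along $-g_k$ stays in $\mathcal B_k$, so

$$P_k\ge r_k\|g_k\|-\tfrac12\kappa_{\rm h}r_k^2\ge\tfrac12r_k\|g_k\|.\tag{4.3}$$

With Step 5 and Lemma 2, this proves (4.2).

Inequality (4.1) is clear unless the radius is reduced. In that case $\rho_k<\eta_1$ and $Y_k$ is adequate in $\mathcal B_k$. By (4.3), (3.3) and Lemma 1,

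$$\frac{1-\eta_1}{2\theta}\,r_k^2\le(1-\rho_k)P_k=f(x_k+s_k)-m_k(x_k+s_k)\le(\kappa_{\rm eg}+\kappa_{\rm h})\Delta_k^2 .$$

By the definition of $\theta$, this says that $r_k\le\gamma_0\Delta_k$, and $\gamma_0\Delta_k\le\Delta_{k+1}$. □

The first consequence needs no condition on the length of the steps.

**Theorem 4** *Under (A.1)–(A.3), $\liminf_{k\to\infty}\chi_k=0$.*

**Proof.** Suppose that $\chi_k\ge\epsilon>0$ for all $k\ge k_0$. By (4.1) and induction, $r_k\ge r=\min[\Delta_{k_0},\beta\epsilon]>0$ for these $k$. Each success from then on lowers $f$ by at least $\alpha\epsilon r$, so there are finitely many successes.

An unsuccessful iteration has $\rho_k<\eta_1$, since otherwise $x_k+s_k$ would enter $Y$ and $\hat x_k$ would pass the test of Step 5. After the last success the radius therefore never grows. By Comment 1, it shrinks infinitely often, each time to at most $\gamma_1$ times its value. This contradicts $\Delta_k\ge r$. □

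We come to the main result. The idea is that in one step $\chi_k$ can fall neither by more than $\chi_k$ nor by more than a multiple of the radius. The smaller of these two bounds is a multiple of $r_k$, which is the quantity appearing in (4.2).

**Theorem 5** *Under (A.1)–(A.4), there is a constant $\sigma>0$ such that*

$$f(x_k)-\sigma\chi_k^2\quad\text{is nonincreasing in }k,\tag{4.4}$$

*and, for every $k$,*

$$\sigma\|\nabla f(x_k)\|^2\le f(x_k)-f_\infty .\tag{4.5}$$

*In particular, $\nabla f(x_k)\to0$, and all limit points of the iterates are critical.*

**Proof.** An unsuccessful iteration leaves the quantity in (4.4) unchanged. Let $k$ be successful, and take $j$ from (A.4). Then $x_j=x_{j+1}=\dots=x_k$, so (4.1) gives $r_j\le r_{j+1}\le\dots\le r_k$.

Put $\lambda=\max[\kappa_{\rm h}\kappa_{\rm s},1/\beta]$. Since $\nabla f$ is $\kappa_{\rm h}$-Lipschitz, $\chi_{k+1}\ge0$ and $\chi_k=\chi_j$, we have

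$$\chi_k-\chi_{k+1}\le\min[\kappa_{\rm h}\kappa_{\rm s}\Delta_j,\ \chi_j]\le\lambda r_j\le\lambda r_k .$$

Hence, by (4.2),

$$\chi_k^2-\chi_{k+1}^2\le2\chi_k(\chi_k-\chi_{k+1})\le2\lambda\chi_kr_k\le\frac{2\lambda}{\alpha}\,[f(x_k)-f(x_{k+1})].$$

This is (4.4) with $\sigma=\alpha/(2\lambda)$. It follows that $\sigma(\chi_k^2-\chi_\ell^2)\le f(x_k)-f_\infty$ for all $\ell>k$. By Theorem 4, $\chi_\ell$ can be made arbitrarily small, and (4.5) follows. Its right-hand side tends to zero, and $\nabla f$ is continuous, which gives the last two claims. □

This completes the proof of the CST theorem. The remaining result is not needed for it, and serves only to show that a step condition is unavoidable. Yuan (1998) obtained noncritical limit points for a trust-region method that accepts any decrease. In our example the decrease is sufficient, and the trouble comes from distant points introduced in Step 1.

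**Theorem 6** *There is a function on $\mathbf R^2$ for which, whatever the parameters, some run of the algorithm satisfies (A.1)–(A.3) and has a noncritical limit point.*

**Proof.** Let $\phi(v)=v^5(1-v)(2+\sin(1/v))$, with $\phi(0)=0$. This function is $C^2$ and positive on $(0,1)$, with $\phi(1)=0$ and $\phi'(1)\ne0$. Let $f(u,v)$ be $u^2+\phi(v)$ multiplied by a smooth compactly supported function equal to one on the ball of radius $3$ about the origin. Then (A.1) and (A.2) hold. All points used below lie in that ball.

Since $\phi'(v)=-v^3\cos(1/v)+O(v^4)$, the function $\phi$ has local minimizers $a_i\downarrow0$ in $(0,1)$. We may choose them so that $\phi(a_i)$ decreases strictly. The intermediate value theorem provides $b_i\to1$ in $(0,1)$ with

$$\phi(a_i)>\phi(b_i)>\phi(a_{i+1}).$$

All iterates will have the form $x_k=(0,v)$. In Step 1 we discard all points but $x_k$ and take the constant model, which starts the loop. We then improve $Y$ to

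$$Y_k=\{x_k,\ x_k+(|h|,0),\ x_k+(0,h)\},$$

with $h\ne0$ to be chosen, and take the linear interpolant. Thus (A.3) holds. The set $Y_k$ is adequate in $\mathcal Q_k(|h|)$, and the first component of $g_k$ is $|h|$. Hence $|h|\le\mu\|g_k\|$ and the loop exits. We use two kinds of iteration.

*Shrinking.* If $x_k$ minimizes $f$ on $\mathcal B_k$, take $h=\Delta_k$. Then $\rho_k\le0$ and $Y_k$ is adequate in $\mathcal B_k$. The radius is reduced and the iterate does not move.

*Jumping.* If $w\in(0,1)$ and $\phi(w)<\phi(v)$, take $h=w-v$, so that $(0,w)\in Y_k$ and $g_k$ does not depend on $\Delta_k$. For all sufficiently small $\Delta_k$ we have

$$\Delta_k<|h|,\qquad f>\phi(w)\ \text{ on }\mathcal B_k,\qquad \phi(v)-\phi(w)\ge\eta_0\|g_k\|\Delta_k=\eta_0P_k .$$

Step 3 either adds $x_k+s_k$ or makes one improvement, for which we replace $x_k+(|h|,0)$ by $x_k+(\Delta_k,0)$. In either case Step 4 permits $\Delta_{k+1}=\Delta_k$, and Step 5 moves to $(0,w)$.

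Start at $(0,a_1)$, with $\Delta_0\le1$ so small that this point minimizes $f$ on $\mathcal B_0$. At $(0,a_i)$, shrink until the radius is small enough for the jumps to $(0,b_i)$ and from there to $(0,a_{i+1})$, and for $(0,a_{i+1})$ to minimize $f$ on its own trust region. Make the two jumps and repeat.

Every unsuccessful iteration has $Y_k$ adequate in $\mathcal B_k$, so Comment 1 is respected. The iterates $(0,b_i)$ converge to $(0,1)$, where $\nabla f\ne0$. □

## 5 Conclusions and perspectives

Under (A.1)–(A.4), the convergence of the CST methods rests on one finite difference, the two estimates of Lemma 3, and the monotonicity of $f-\sigma\|\nabla f\|^2$. Without (A.4), a subsequence of the gradients still tends to zero, but noncritical limit points can occur. An implementation can secure (A.4) by sampling only within a fixed multiple of the current radius.

Interpolation enters the analysis only through Lemma 1, so the argument applies to other quadratic models with bounded Hessians that obey the same gradient bound. It would be interesting to know whether a similar monotone quantity shortens the theory for second-order criticality or for random models.

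## References

[Chaudhry and Scheinberg, 2025] A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.

[Chen, Hare and Roberts, 2026] Y. Chen, W. Hare and L. Roberts. Accuracy and relationships of quadratic models in derivative-free optimization. arXiv:2605.12819, 2026.

[Chen, Menickelly and Scheinberg, 2018] R. Chen, M. Menickelly and K. Scheinberg. Stochastic optimization using a trust-region method and random models. *Mathematical Programming*, 169:447–487, 2018.

[Conn, Scheinberg and Toint, 1996] A. R. Conn, K. Scheinberg and Ph. L. Toint. On the convergence of derivative-free methods for unconstrained optimization. Report 96/10, FUNDP, Namur, 1996.

[Conn, Scheinberg and Vicente, 2009a] A. R. Conn, K. Scheinberg and L. N. Vicente. Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. *SIAM Journal on Optimization*, 20(1):387–415, 2009.

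[Conn, Scheinberg and Vicente, 2009b] A. R. Conn, K. Scheinberg and L. N. Vicente. *Introduction to Derivative-Free Optimization.* SIAM, Philadelphia, 2009.

[Demirci et al., 2026] F. Demirci, L. Sabug Jr., U. Fasel and E. C. Kerrigan. Quadratic envelope search for evaluation-efficient derivative-free optimization. arXiv:2611.38216, 2026.

[Nocedal and Wright, 2006] J. Nocedal and S. J. Wright. *Numerical Optimization.* Second edition, Springer, New York, 2006.

[Powell, 1970] M. J. D. Powell. A new algorithm for unconstrained optimization. In J. B. Rosen, O. L. Mangasarian and K. Ritter, editors, *Nonlinear Programming*, pages 31–65. Academic Press, 1970.

[Rieussec and Bastin, 2026] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

[Sauer and Xu, 1995] Th. Sauer and Y. Xu. On multivariate Lagrange interpolation. *Mathematics of Computation*, 64:1147–1170, 1995.

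[Shultz, Schnabel and Byrd, 1985] G. A. Shultz, R. B. Schnabel and R. H. Byrd. A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. *SIAM Journal on Numerical Analysis*, 22(1):47–67, 1985.

[Thomas, 1975] S. W. Thomas. *Sequential estimation techniques for quasi-Newton algorithms.* PhD thesis, Cornell University, 1975.

[Yuan, 1998] Y. Yuan. An example of non-convergence of trust region algorithms. In Y. Yuan, editor, *Advances in Nonlinear Programming*, pages 205–215. Kluwer, 1998.
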